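\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Fixed-step acceleration of the symplectic Euler method on convex functions:\\ a sharp H\"older threshold for the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symplectic Euler scheme for $\ddot x+rt^{-\alpha}\dot x+\nabla f(x)=0$ is a heavy-ball method whose momentum tends to one. We determine when it keeps the convergence rate of the equation for all time with a fixed step-size. Let $0<\alpha\le1$, with $r>3$ if $\alpha=1$, and let $f$ be convex with a minimizer, a Lipschitz gradient and a $\nu$-H\"older Hessian. If $\nu\ge\alpha$, every sufficiently small step-size gives $f(x_n)-f^*=O(n^{-1-\alpha})$. The admissible step-size depends on the smoothness constants and the initial distance, but not on the dimension or the number of iterations. In particular, a Lipschitz Hessian suffices for the rate $O(n^{-2})$, without gradient correction, restart or randomization. If $\nu<\alpha$, then for every step-size the scheme diverges on a function of four variables within any prescribed positive bounds on these constants. We also determine, up to a factor $\ln n$, the best worst-case error on these classes of heavy-ball methods with a fixed step-size and nondecreasing momentum in $[0,1]$.

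\medskip\noindent
\textbf{Keywords:} convex optimization, heavy-ball method, symplectic Euler method, vanishing damping, Lyapunov analysis, numerical resonance
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}
\min_{x\in\R^d}f(x),
\end{equation}
where $f$ is a convex $C^2$ function with $L$-Lipschitz gradient, $x^*$ is a minimizer and $f^*=f(x^*)$. Gradient descent reduces the error $f(x_n)-f^*$ like $O(n^{-1})$, and Nesterov's method \cite{Nes83} like $O(n^{-2})$. Su et al.\ \cite{SBC16} identified the continuous limit of Nesterov's method. It is the case $\alpha=1$, $r=3$ of
\begin{equation}\label{ode}
\ddot x+\frac{r}{t^\alpha}\dot x+\nabla f(x)=0,\qquad 0\le\alpha\le1,\quad r>0.
\end{equation}
Solutions of \eqref{ode} satisfy $f(x(t))-f^*=O(t^{-1-\alpha})$, provided that $r\ge3$ when $\alpha=1$ \cite{SBC16,AC17}.

Equation \eqref{ode} comes from the \textit{Lagrangian} $e^{\xi(t)}(\frac12\|v\|^2-f(x))$, where $\xi(t)=\frac r{1-\alpha}t^{1-\alpha}$ for $\alpha<1$ and $\xi(t)=r\ln t$ for $\alpha=1$. Betancourt et al.\ \cite{BJW18} proposed to turn such equations into algorithms by symplectic integration. Cheng, Liu and Shang \cite{CLS25} singled out the family \eqref{ode} because its symplectic Euler scheme meets their linear stability condition with a \textit{fixed} step-size. Up to a shift of the time grid by one step, this scheme is
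\begin{equation}\label{alg}
v_{n+1}=\beta_nv_n-h\nabla f(x_n),\qquad x_{n+1}=x_n+hv_{n+1},
\end{equation}
with
\begin{equation}\label{beta}
\beta_n=e^{\xi(t_n)-\xi(t_{n+1})},\qquad t_n=t_0+nh,\qquad t_0>0.
\end{equation}
For $0<\alpha<1$ and $\mu$-strongly convex $f$, they proved that the differential equation converges at the rate $e^{-\xi(t)/2}$, without knowledge of $\mu$. Their evidence for the scheme on nonquadratic functions is numerical.

Passing from the equation to the scheme is not routine. The scheme \eqref{alg} is Polyak's heavy-ball method \cite{Pol64} with learning rate $h^2$. With constant momentum it can cycle on smooth strongly convex functions \cite{LRP16}, and it does not accelerate on that class \cite{GTD25}. On smooth convex functions the classical guarantee is $O(n^{-1})$ \cite{GFJ15}, and Ma and Zhang \cite{MZ26} showed that predetermined parameters cannot guarantee $O(n^{-2})$. Backward error analysis transfers rates to symplectic schemes on long but finite time intervals, up to an error term \cite{FJV21}. Runge--Kutta methods of order $k$ reach $O(n^{-2k/(k+1)})$ under higher smoothness, with a step-size that shrinks with the horizon \cite{ZMSJ18}.

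We show that the damping exponent $\alpha$ is exactly the H\"older exponent that the Hessian needs for a fixed step-size to work. The first theorem is the quantitative form of sufficiency.

\begin{theorem}\label{thm:main}
Let $0\le\alpha\le1$, $r_0:=rt_0^{1-\alpha}>3$ and $0<\vartheta<\frac23$. There are $c,C>0$, depending only on $r_0$ and $\vartheta$, with the following property. Put
\[
D^2=\|x_0-x^*\|^2+t_0^2\big(f(x_0)-f^*+\|v_0\|^2\big).
\]
Assume that $\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|^\alpha$ on the ball of radius $CD$ around $x^*$, and that
\begin{equation}\label{step}
h\le ct_0,\qquad h^2L\le c,\qquad h^{1+\alpha}HD^\alpha\le cr.
\end{equation}
Then the scheme \eqref{alg}, \eqref{beta} has the following properties.\\
(i) For all $n\ge0$,
\[
f(x_n)-f^*\le\frac{CrD^2}{t_n^{1+\alpha}},\qquad \|v_n\|\le\frac{CD}{t_n},\qquad \|x_n-x^*\|\le CD.
\]
(ii) If $f$ is $\mu$-strongly convex and $rt_k^{-\alpha}\le c\sqrt\mu$, then for all $n\ge k$,
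\[
f(x_n)-f^*\le\frac{CrD^2}{t_k^{1+\alpha}}\,e^{-\vartheta(\xi(t_n)-\xi(t_k))}.
\]
\end{theorem}

\begin{remark}
Neither $\mu$ nor $n$ appears in \eqref{step}. With $\vartheta=\frac12$, part (ii) gives the continuous-time rate of \cite{CLS25} for the algorithm itself. Part (i) needs no strong convexity. It applies to the log-sum-exp functions tested in \cite{CLS25} whenever they have a minimizer.
\end{remark}

For $0\le\nu\le1$ and $L,H,R>0$, let $\mathcal F_\nu(L,H,R)$ be the class of pairs $(f,x_0)$, in any dimension, such that $f$ is as above, $\|x_0-x^*\|\le R$, and
\[
\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|^\nu\qquad\text{for all }x,y.
\]
In the next two theorems the scheme starts at rest, $v_0=0$.

\begin{theorem}\label{thm:threshold}
Let $0<\alpha\le1$ and $r,t_0>0$, with $r>3$ if $\alpha=1$. Consider the scheme \eqref{alg}, \eqref{beta} on a class $\mathcal F_\nu(L,H,R)$.\\
(i) If $\nu\ge\alpha$, there are $h_0,C>0$ such that $f(x_n)-f^*\le Ct_n^{-1-\alpha}$ for all $h\le h_0$, all $n$ and all members of the class.\\
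(ii) If $\nu<\alpha$, then for every $h>0$ the class contains a pair for which $f(x_n)\to\infty$. The function can be chosen in $C^\infty(\R^4)$, with a unique minimizer.
\end{theorem}

No other nondecreasing momentum schedule improves the exponent $1+\nu$. Let
\[
\mathcal E_n=\inf_{h>0,\ 0\le\beta_0\le\dots\le\beta_{n-1}\le1}\ \ \sup_{(f,x_0)\in\mathcal F_\nu(L,H,R)}\big(f(x_n)-f^*\big)
\]
be the best guarantee of \eqref{alg} when the parameters may be tuned to the class and to the horizon.

\begin{theorem}\label{thm:minimax}
Put $\Lambda_n=\min\{L,H(R/n)^\nu\}$. There are absolute constants $c,C>0$ such that for all $n\ge2$,
\begin{equation}\label{minimax}
c\Big(\frac{LR^2}{n^2}+\frac{\Lambda_nR^2}{n\ln n}\Big)\le\mathcal E_n\le C\Big(\frac{LR^2}{n^2}+\frac{\Lambda_nR^2}{n}\Big).
\end{equation}
A single step-size and a single momentum sequence, depending on $(\nu,L,H,R)$, attain the upper bound for all $n$.
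\end{theorem}

\begin{remark}
For a Lipschitz Hessian the upper bound is $O((L+HR)R^2/n^2)$. This is consistent with \cite{MZ26}, where $H$ is not restricted. The closest positive result known to us is \cite{Ver26}, which obtains heavy-ball acceleration on strongly convex functions from Verlet energies, with parameters chosen from a third-derivative bound. Randomized heavy-ball schedules are studied in \cite{HZ26}; they are outside the scope of Theorem \ref{thm:minimax}.
\end{remark}

Several ingredients have earlier sources. Our discrete energy is of Verlet type. Bounding its error by the trapezoidal rule under a H\"older Hessian follows Marumo and Takeda \cite{MT23}. The weights in Section \ref{sec:2} are those of Attouch and Cabot \cite{AC18}, and the Lyapunov functions are discrete relatives of those in \cite{SBC16,AC17}. Energy decay alone gives $\|v_n\|=O(t_n^{-(1+\alpha)/2})$, which would require $\nu\ge2\alpha/(1+\alpha)$. The sharp threshold rests on the stronger bound $\|v_n\|=O(1/t_n)$, which we derive from an approximate convexity of the energy in time. The divergent spiral in Section \ref{sec:4} was suggested by the roots-of-unity cycles of \cite{GTD25}. The additional difficulty is to excite it from rest, at a late time, within a convex function.

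Section \ref{sec:2} collects the discrete identities. Section \ref{sec:3} proves a convergence theorem for general damping and deduces Theorem \ref{thm:main}. Section \ref{sec:4} constructs the divergent examples and proves Theorems \ref{thm:threshold} and \ref{thm:minimax}. Section \ref{sec:5} lists what remains open.

\section{Discrete Hamiltonian Systems}\label{sec:2}
Put $F=h^2(f-f^*)$, $s_n=hv_n$, $g_n=\nabla F(x_n)$ and $\gamma_n=1-\beta_n$. Then \eqref{alg} reads
\begin{equation}\label{hb}
s_{n+1}=\beta_ns_n-g_n,\qquad x_{n+1}=x_n+s_{n+1}.
\end{equation}
In this section and the next we translate so that $x^*=0$, and we fix $p>3$ and $0<\vartheta<\frac23$. The constants $C$, and those in $O(\cdot)$, depend only on $p$ and $\vartheta$. The number $\eps>0$ is chosen last, sufficiently small in terms of $p$ and $\vartheta$.

\begin{assumption}\label{ass}
$F$ is convex and $C^2$, $\min F=F(0)=0$, and $\|\nabla^2F\|\le\eps$. The damping satisfies $0<\gamma_n\le\eps$ and
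\[
0\le\gamma_{n+1}^{-1}-\gamma_n^{-1}\le1/p\qquad(n\ge0).
\]
\end{assumption}

This assumption is in force throughout Sections \ref{sec:2} and \ref{sec:3}. It implies $0\le\gamma_n-\gamma_{n+1}\le\gamma_n\gamma_{n+1}$. Define
\[
\lambda_n=1+\beta_{n+1}+\beta_{n+1}\beta_{n+2}+\cdots,\qquad
A_n=\frac{p\lambda_0}{2\gamma_0}+\sum_{k<n}\lambda_k,\qquad
\sigma_n=\frac1{\gamma_0^{2}}+\sum_{k<n}\frac1{\gamma_k}.
\]

\begin{lemma}\label{lem:weights}
The sequence $\lambda_n$ is finite and nondecreasing, $\beta_{n+1}\lambda_{n+1}=\lambda_n-1$, and
\[
1\le\gamma_n\lambda_n\le\frac p{p-1},\qquad \gamma_nA_n\ge\frac{p-\eps}2\lambda_n,\qquad A_n\ge\frac{p+1}4\lambda_n^2,\qquad \gamma_n^{-2}\le\sigma_n\le A_n\le C\sigma_n .
\]
\end{lemma}
\begin{proof}
Since $\beta_n$ is nondecreasing, so is $\lambda_n$, and $\lambda_n\ge1/\gamma_n$. The sequence $u_n=\frac p{p-1}\gamma_n^{-1}$ satisfies
\[
1+\beta_{n+1}u_{n+1}=u_{n+1}-\tfrac1{p-1}\le u_n.
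\]
Iterating gives $\lambda_n\le u_n$. The recursion for $\lambda_n$ follows from its definition, and it yields
\[
\frac{\lambda_{n+1}}{\gamma_{n+1}}-\frac{\lambda_n}{\gamma_n}
=\Big(\lambda_{n+1}-\frac1{\gamma_{n+1}}\Big)+\lambda_n\Big(\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\Big)\le\frac{\lambda_{n+1}+\lambda_n}p .
\]
Summing gives $\frac{p\lambda_n}{2\gamma_n}\le A_n+\frac{\lambda_n}2$, and hence the second inequality. Thus $A_n\ge\frac{(p-\eps)(p-1)}{2p}\lambda_n^2$, which gives the third because $\frac{p-1}2>\frac{p+1}4$. Finally, $\gamma_{n+1}^{-2}-\gamma_n^{-2}\le\gamma_n^{-1}$ gives $\sigma_n\ge\gamma_n^{-2}$, and $A_n$ is compared with $\sigma_n$ term by term.
\end{proof}

The nonlinearity enters the energy balance through the error of the trapezoidal rule,
\begin{equation}\label{trap}
\begin{split}
T_n&=F(x_{n+1})-F(x_n)-\tfrac12\ip{g_n+g_{n+1}}{s_{n+1}}\\
&=\int_0^1\big(\tfrac12-u\big)\ip{\nabla^2F(x_n+us_{n+1})s_{n+1}}{s_{n+1}}\,du.
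\end{split}
\end{equation}

\begin{definition}
Step $n$ is called regular if $|T_n|\le\eps\gamma_n\|s_{n+1}\|^2$.
\end{definition}

The weight $\frac12-u$ has mean zero. So step $n$ is regular whenever $\nabla^2F$ varies by at most $\eps\gamma_n$ on the segment $[x_n,x_{n+1}]$. Set
\begin{gather*}
\bar x_n=x_n-\big(\tfrac12-\tfrac{\gamma_n}4\big)s_n,\qquad q_n=\tfrac34\|s_n\|^2+\tfrac14\|s_{n+1}\|^2,\\
E_n=F(x_n)+\ip{g_n}{\bar x_n-x_n}+\tfrac12\|s_n\|^2.
\end{gather*}

\begin{lemma}\label{lem:energy}
For all $n$,
\begin{gather}
E_n\ge F(\bar x_n)+\tfrac{1-\eps}2\|s_n\|^2,\qquad C^{-1}E_n\le F(x_n)+\|s_n\|^2\le CE_n,\label{E1}\\
E_n=F(x_n)+\tfrac12\ip{s_n}{s_{n+1}}+O(\eps)q_n.\label{E2}
\end{gather}
If step $n$ is regular, then
\begin{equation}\label{E3}
E_{n+1}-E_n=-(1+O(\eps))\gamma_nq_n\le-\tfrac12\gamma_nq_n.
\end{equation}
\end{lemma}
\begin{proof}
The first part of \eqref{E1} follows from $\|\nabla^2F\|\le\eps$, and the second from $\|g_n\|^2\le2\eps F(x_n)$. Write $a=s_n$ and $b=s_{n+1}$. Substituting $g_n=a-b-\gamma_na$ into $E_n$ gives \eqref{E2}. By \eqref{trap},
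\begin{align*}
E_{n+1}-E_n={}&T_n+\Big[\tfrac12\ip{g_n}{a+b}+\tfrac12\|b\|^2-\tfrac12\|a\|^2\Big]+\tfrac{\gamma_n}4\ip{g_n}{b-a}\\
&+\tfrac{\gamma_{n+1}}4\ip{g_{n+1}-g_n}b+\tfrac{\gamma_{n+1}-\gamma_n}4\ip{g_n}b .
\end{align*}
The term $T_n$ and the second line are $O(\eps)\gamma_nq_n$. The bracket equals $-\frac{\gamma_n}2\ip a{a+b}$. The term after it equals $-\frac{\gamma_n}4\|a-b\|^2+O(\eps)\gamma_nq_n$. Since $\frac12\ip a{a+b}+\frac14\|a-b\|^2=q_n$, we obtain \eqref{E3}.
\end{proof}

The next identity carries no discretization error.

\begin{lemma}\label{lem:virial}
For $z\in\R^d$ let $\Pi_n(z)=\frac12\|x_n-z\|^2+\beta_n\lambda_n\ip{s_n}{x_n-z}$. Then
\[
\Pi_{n+1}(z)-\Pi_n(z)=-\lambda_n\ip{g_n}{x_n-z}+(\lambda_n-\tfrac12)\|s_{n+1}\|^2\le\lambda_n\big(F(z)-F(x_n)+\|s_{n+1}\|^2\big).
\]
\end{lemma}
\begin{proof}
Since $\beta_{n+1}\lambda_{n+1}=\lambda_n-1$, expanding $x_{n+1}=x_n+s_{n+1}$ gives
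\[
\Pi_{n+1}(z)=\tfrac12\|x_n-z\|^2+\lambda_n\ip{s_{n+1}}{x_n-z}+(\lambda_n-\tfrac12)\|s_{n+1}\|^2.
\]
Now insert \eqref{hb} and use convexity.
\end{proof}

\section{Lyapunov Analysis}\label{sec:3}
We first estimate the trajectory as long as its steps are regular. We then show that these estimates force the next step to be regular too. We will use twice the following consequence of \eqref{E2} and $\ip ab\le\frac12\|a\|^2+\frac12\|b\|^2$:
\begin{equation}\label{threehalves}
E_n-F(x_n)+\|s_{n+1}\|^2-\tfrac78\big(\|s_{n+1}\|^2-\|s_n\|^2\big)\le\big(\tfrac32+C\eps\big)q_n.
\end{equation}
Let $D$ be any number with
\begin{equation}\label{D}
D\ge\big(\|x_0\|^2+\gamma_0^{-2}(F(x_0)+\|s_0\|^2)\big)^{1/2},
\qquad\text{and put}\qquad \Delta_n=\frac D{\gamma_n\sigma_n}.
\end{equation}

\begin{lemma}\label{lem:lyap}
If steps $0,\dots,n-1$ are regular, then $A_nE_n+\|x_n\|^2\le CD^2$.
\end{lemma}
\begin{proof}
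Let $V_k=A_kE_k+\Pi_k(0)-\frac78\lambda_k\|s_k\|^2$. For $k<n$, write
\[
A_{k+1}E_{k+1}-A_kE_k=\lambda_kE_k+A_{k+1}(E_{k+1}-E_k).
\]
By \eqref{E3}, \eqref{threehalves} and Lemmas \ref{lem:weights} and \ref{lem:virial},
\[
V_{k+1}-V_k\le\big(\tfrac32-\tfrac p2+C\eps\big)\lambda_kq_k\le0.
\]
Hence $V_n\le V_0\le CD^2$.

To bound $V_n$ from below, let $\chi=(\frac{p+1}4)^{1/3}>1$. We have $\lambda_n\le\eps\lambda_n^2$ and $A_nE_n\ge\frac{1-\eps}2\chi^3\lambda_n^2\|s_n\|^2$. Therefore
\[
\lambda_n\|s_n\|\|x_n\|+\tfrac78\lambda_n\|s_n\|^2\le\frac{\|x_n\|^2}{2\chi}+\frac{\chi+2\eps}2\lambda_n^2\|s_n\|^2\le\frac1\chi\Big(\frac12\|x_n\|^2+A_nE_n\Big).
\]
It follows that $V_n\ge(1-\chi^{-1})(\frac12\|x_n\|^2+A_nE_n)$.
\end{proof}

The next lemma is the main estimate. Along a gradient flow, the value of a convex function is convex in time, so the speed cannot burst late. We prove a discrete substitute, the Hermite--Hadamard type inequality \eqref{HH}. Its leading coefficient $\frac12$ comes from Lemma \ref{lem:virial} and is not affected by the relative error in \eqref{E3}. This is what lets us reach the endpoint $\nu=\alpha$.

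\begin{lemma}\label{lem:speed}
If steps $0,\dots,n-1$ are regular, then $\|s_n\|\le C\Delta_n$.
\end{lemma}
\begin{proof}
For $k\le n$ put
\[
e_k=E_k-E_n\ge0,\qquad S_k=\sum_{j=k}^{n-1}\lambda_j=A_n-A_k,\qquad \Phi_k=\sum_{j=k}^{n-1}\lambda_je_j.
\]
We have $\gamma_j^{-1}\le\lambda_j\le\lambda_n^2\gamma_j$ for $j\le n$. So \eqref{E3} and the Cauchy--Schwarz inequality give
\begin{equation}\label{diss}
\sum_{j=k}^{n-1}\lambda_jq_j\le2\lambda_n^2e_k,\qquad
\|\bar x_n-\bar x_k\|\le C\sum_{j=k}^{n-1}\sqrt{q_j}\le C\sqrt{S_ke_k}.
\end{equation}

\textit{Step 1: approximate convexity.} Let $k<n$ and $z=\frac12(\bar x_k+\bar x_n)$. Summing Lemma \ref{lem:virial} gives
\begin{equation}\label{sumvirial}
\sum_{j=k}^{n-1}\lambda_j\big(F(x_j)-F(z)\big)\le\Pi_k(z)-\Pi_n(z)+C\lambda_n^2e_k.
\end{equation}
By \eqref{E2}, $F(x_j)\ge E_j-Cq_j$. By convexity and \eqref{E1},
\[
F(z)\le\tfrac12(E_k+E_n)-\tfrac15\big(\|s_k\|^2+\|s_n\|^2\big).
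\]
So the left side of \eqref{sumvirial} is at least
\[
\Phi_k-\tfrac12S_ke_k+\tfrac15S_k\big(\|s_k\|^2+\|s_n\|^2\big)-C\lambda_n^2e_k .
\]
For the right side, put $\theta_j=\frac12-\frac{\gamma_j}4$ and expand
\[
\Pi_j(z)=\tfrac12\|\bar x_j-z\|^2+(\beta_j\lambda_j+\theta_j)\ip{s_j}{\bar x_j-z}+\theta_j\big(\beta_j\lambda_j+\tfrac12\theta_j\big)\|s_j\|^2 .
\]
The first terms for $j=k$ and $j=n$ are equal, and the last term for $j=n$ is nonnegative. By \eqref{diss},
\begin{align*}
\Pi_k(z)-\Pi_n(z)&\le C\lambda_n(\|s_k\|+\|s_n\|)\sqrt{S_ke_k}+C\lambda_kq_k\\
&\le\tfrac1{10}S_k\big(\|s_k\|^2+\|s_n\|^2\big)+C\lambda_n^2e_k.
\end{align*}
Hence there is a constant $C_1$ such that, with $U_k=S_k+C_1\lambda_n^2$,
\begin{equation}\label{HH}
\Phi_k+\tfrac1{10}S_k\|s_n\|^2\le\tfrac12U_ke_k\qquad(k<n).
\end{equation}

\textit{Step 2: summation.} We claim that
\begin{equation}\label{noburst}
\|s_n\|^2\le C\lambda_n^2E_m/S_m\qquad(m<n).
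\end{equation}
If $S_m<\frac12\lambda_n^2$, this follows from $\|s_n\|^2\le CE_n\le CE_m$. Assume therefore that $S_m\ge\frac12\lambda_n^2$.

We have $\Phi_{k+1}=\Phi_k-\lambda_ke_k$ and $U_{k+1}=U_k-\lambda_k$. So \eqref{HH} gives
\[
\Phi_{k+1}+\frac{\lambda_kS_k}{5U_k}\|s_n\|^2\le\Big(1-\frac{2\lambda_k}{U_k}\Big)\Phi_k\le\frac{U_{k+1}^2}{U_k^2}\Phi_k .
\]
Divide by $U_{k+1}^2\le U_k^2$ and sum over $k$. Since $\Phi_m\le S_mE_m$,
\begin{equation}\label{summed}
\frac{\|s_n\|^2}5\sum_{k=m}^{n-1}\frac{\lambda_kS_k}{U_k^3}\le\frac{\Phi_m}{U_m^2}\le\frac{E_m}{S_m}.
\end{equation}
Let $k_0\ge m$ be the largest index with $S_{k_0}\ge\frac12\lambda_n^2$. Then $S_{k_0}\le\lambda_n^2$, so $U_k\le(1+C_1)\lambda_n^2$ for $k\ge k_0$. Moreover,
\[
\sum_{k=k_0}^{n-1}\lambda_kS_k\ge\tfrac12S_{k_0}^2\ge\tfrac18\lambda_n^4.
\]
The sum in \eqref{summed} is therefore at least $1/(C\lambda_n^2)$, which proves \eqref{noburst}.

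\textit{Step 3: choice of $m$.} If $A_n\ge2A_0$, take the largest $m$ with $A_m\le A_n/2$. Then $A_m\ge A_n/4$, because $\lambda_m\le\eps A_n$. Now \eqref{noburst} and Lemma \ref{lem:lyap} give $\|s_n\|^2\le C\lambda_n^2D^2/A_n^2$. If $A_n<2A_0$, then $A_n\le p\lambda_n^2$, and the same bound follows from $\|s_n\|^2\le CD^2/A_n$. Finally, $\lambda_nD/A_n\le C\Delta_n$ by Lemma \ref{lem:weights}.
\end{proof}

\begin{lemma}\label{lem:sc}
Assume that all steps are regular, that $F$ is $m$-strongly convex and that $\gamma_k\le\eps\sqrt m$. Then $E_n\le CE_k(\beta_k\cdots\beta_{n-1})^\vartheta$ for $n\ge k$.
\end{lemma}
\begin{proof}
Let $\vartheta'=\frac12(\vartheta+\frac23)$, $J_n=\ip{s_n}{x_n}-\frac78\|s_n\|^2$ and $W_n=E_n+\vartheta'\gamma_nJ_n$. Let $n\ge k$. Since $m\|x_n\|^2\le2F(x_n)$, we have $\gamma_n\|s_n\|\|x_n\|\le C\eps E_n$. Hence $\gamma_n|J_n|\le C\eps E_n$ and $W_n=(1+O(\eps))E_n$.

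By \eqref{hb}, convexity and \eqref{threehalves},
\begin{align*}
J_{n+1}-J_n&=-\ip{g_n}{x_n}-\gamma_n\ip{s_n}{x_n}+\|s_{n+1}\|^2-\tfrac78\big(\|s_{n+1}\|^2-\|s_n\|^2\big)\\
&\le-(1-C\eps)E_n+\big(\tfrac32+C\eps\big)q_n.
\end{align*}
Also $(\gamma_n-\gamma_{n+1})|J_{n+1}|\le C\eps\gamma_nE_n$. Together with \eqref{E3}, this gives
\[
W_{n+1}-W_n\le-(\vartheta'-C\eps)\gamma_nE_n-\big(1-\tfrac32\vartheta'-C\eps\big)\gamma_nq_n .
\]
For small $\eps$ we conclude that $W_{n+1}\le(1-(\vartheta'-C\eps)\gamma_n)W_n\le\beta_n^\vartheta W_n$.
\end{proof}

These lemmas give a nonlinear stability condition for general damping.

\begin{theorem}\label{thm:general}
There are $\eps\in(0,1)$ and $K\ge1$, depending only on $p$ and $\vartheta$, such that the following holds under Assumption \ref{ass}. Suppose that for every $n$,
\begin{equation}\label{criterion}
\|\nabla^2F(x)-\nabla^2F(y)\|\le\eps\gamma_n\quad\text{whenever}\quad\|x\|,\|y\|\le KD,\quad\|x-y\|\le K\Delta_n.
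\end{equation}
Then for all $n$,
\[
F(x_n)\le KD^2/\sigma_n,\qquad\|s_n\|\le K\Delta_n,\qquad\|x_n\|\le KD.
\]
If, in addition, $F$ is $m$-strongly convex and $\gamma_k\le\eps\sqrt m$, then $F(x_n)\le KD^2\sigma_k^{-1}(\beta_k\cdots\beta_{n-1})^\vartheta$ for $n\ge k$.
\end{theorem}
\begin{proof}
By the preceding lemmas and \eqref{E1}, it suffices to show that every step is regular. Suppose that steps $0,\dots,n-1$ are. Then $\|x_k\|\le C_2D$ and $\|s_k\|\le C_2\Delta_k$ for $k\le n$, where $C_2\ge1$ does not depend on $K$.

Since $\gamma_k\sigma_k\ge\gamma_k^{-1}\ge1$ and $\gamma_{k+1}\sigma_{k+1}\le\gamma_k\sigma_k+1$, we have $\Delta_k\le D$ and $\Delta_k\le2\Delta_{k+1}$. If $n\ge1$, then
\[
\|g_n\|\le\|g_{n-1}\|+\eps\|s_n\|\le\|s_{n-1}\|+2\|s_n\|,
\]
so $\|s_{n+1}\|\le5C_2\Delta_n$. If $n=0$, then $\|s_1\|\le\|s_0\|+\sqrt{2\eps F(x_0)}\le2\Delta_0$. For $K\ge6C_2$, condition \eqref{criterion} therefore applies on the segment $[x_n,x_{n+1}]$, and step $n$ is regular.
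\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $p=\frac12(3+r_0)$, and let $u_n=\xi(t_{n+1})-\xi(t_n)$, so that $\gamma_n=1-e^{-u_n}$. We have
\[
hrt_{n+1}^{-\alpha}\le u_n\le hrt_n^{-\alpha}\le cr_0,\qquad u_{n+1}\le u_n\le(1+h/t_n)u_{n+1}.
\]
The function $(1-e^{-u})^{-1}-u^{-1}$ is increasing. Hence
\[
0\le\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\le\frac1{u_{n+1}}-\frac1{u_n}\le\frac h{t_nu_n}\le\frac{1+h/t_0}{r_0}.
\]
So Assumption \ref{ass} holds when $c$ is small. Also $\gamma_0\ge h/t_0$, so the number $D$ of Theorem \ref{thm:main} satisfies \eqref{D}. Up to factors depending only on $r_0$,
\[
\gamma_n\asymp hrt_n^{-\alpha},\qquad h^2\sigma_n\asymp t_n^{1+\alpha}/r,\qquad\Delta_n\asymp hD/t_n .
\]
The left side of \eqref{criterion} is at most $h^2H(K\Delta_n)^\alpha$, and
\[
\frac{h^2H(K\Delta_n)^\alpha}{\gamma_n}\le C\,\frac{h^{1+\alpha}HD^\alpha}r .
\]
The powers of $t_n$ have cancelled, so \eqref{step} implies \eqref{criterion} for all $n$. Both parts now follow from Theorem \ref{thm:general}, with $m=h^2\mu$. The proof also shows that the constants can be chosen uniformly for $r_0\in[4,5]$, by taking $p=\frac72$.
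\end{proof}

\section{Divergent Examples}\label{sec:4}
The examples work in three stages. Two particles drift down a gentle slope until the damping has become small. They bounce off walls attached to a planar oscillator and set it in rotation. Small bumps in the potential, placed where the scheme samples the gradient, then feed energy into the rotation at every step.

We begin with the collision, in continuous time and without damping.

\begin{lemma}\label{lem:collision}
There are $\eta\in(0,\frac1{30}]$, $a\in(0,1]$ and a convex $\phi\in C^\infty(\R)$ with the following properties. The function $\phi$ vanishes on $(-\infty,0]$, and $\phi''$ is positive on a bounded interval $(0,u_0)$ and zero elsewhere. Let
\[
U(Z,Y)=\tfrac12\|Y\|^2+\phi(Z_1-\eta Y_1)+\phi(Z_2-\eta Y_2),\qquad Z,Y\in\R^2.
\]
The solution $X=(Z,Y)$ of $\ddot X=-\nabla U(X)$ with $Z(0)=(0,-\frac\pi2)$, $\dot Z(0)=(1,1)$ and $Y(0)=\dot Y(0)=0$ satisfies $\|Y\|\le\sqrt2$ at all times, and
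\[
Z_i(4)\le-\tfrac12,\qquad-1\le\dot Z_i(4)\le-\tfrac12\qquad(i=1,2).
\]
The matrix with columns $Y(4)$ and $\dot Y(4)$ is $a$ times an orthogonal matrix.
\end{lemma}
\begin{proof}
The pair $(Z_2,Y_2)$ repeats the motion of $(Z_1,Y_1)$ with delay $\frac\pi2$. Conservation of energy gives $\dot Z_1^2+Y_1^2+\dot Y_1^2\le1$.

Take any $\phi$ of the stated shape. For $\eta=0$, the coordinate $Z_1$ returns to $0$ in finite time, with velocity $-1$. After replacing $\phi(u)$ by $\phi(ku)$ with $k$ large, this time is less than $1$. By continuity, for small $\eta>0$ we have $Z_1(2)\le-\frac12$ and $\dot Z_1(2)\le-\frac12$. Since $|Y_1|\le1$, the wall is not touched again. Thus for $t\ge2$,
\[
Y_1(t)=\eta\int_0^2\sin(t-u)\,\phi'\big(Z_1(u)-\eta Y_1(u)\big)\,du=a\sin(t-t_*)
\]
for some $a\in[0,1]$ and $t_*$. The integral is positive at $t=1+\frac\pi2$, so $a>0$. Since $4-\frac\pi2>2$, the claims follow.
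\end{proof}

From now on $\phi$, $\eta$ and $a$ are fixed, and constants depending only on them count as absolute.

\begin{theorem}\label{thm:div}
There are absolute constants $c_0\in(0,\frac12)$ and $C_0\ge1$ with the following property. Let $\beta_n\in[0,1]$ be nondecreasing, and suppose that
\[
0<\kappa\le c_0,\qquad0<\delta\le\frac{c_0\kappa}{\ln(1/\kappa)},\qquad1-\beta_N\le\delta
\]
for some $N\ge0$. Then there are a convex $F\in C^\infty(\R^4)$ with a unique minimizer $x^*$, and a point $x_0$, such that
\[
\|\nabla^2F\|\le C_0\kappa,\qquad\|\nabla^3F\|\le C_0\kappa,\qquad\|x_0-x^*\|\le C_0(N+1/\delta),
\]
and the iterates \eqref{hb} with $s_0=0$ satisfy
\begin{equation}\label{growth}
F(x_n)-F(x^*)\ge c_0\,e^{c_0\kappa(n-N-2/\delta)}\qquad(n\ge N+2/\delta).
\end{equation}
\end{theorem}
\begin{proof}
We choose a large absolute integer $J$, and then choose $c_0$ small in terms of $J$. Until the last step, the constants $C$ do not depend on $J$. Pick an integer $P\equiv1\pmod J$ in $[\kappa^{-1/2},2\kappa^{-1/2}]$, and put
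\[
\varphi=2\pi J/P,\qquad w=2\sin(\varphi/2),\qquad\text{so that}\quad J/P\le w\le2\pi J/P.
\]
By decreasing $c_0$ we can make $P$ as large, and $w$, $\delta/w$ and $\delta P^2\ln P$ as small, as we wish. Write $x=(z,y)\in\R^2\times\R^2$. The function will be
\begin{equation}\label{Fdef}
F(z,y)=U(wz,wy)-G(z_1+z_2)+\psi(y),
\end{equation}
where $G>0$ and $\psi$ vanishes near $0$.

\textit{Step 1: the drift.} Let $N'=N+\lceil1/\delta\rceil$, and let $e_{n+1}=\beta_ne_n+1$ with $e_0=0$. By induction $e_n$ is nondecreasing. Moreover,
\[
e_{N'}\ge\sum_{k<\lceil1/\delta\rceil}(1-\delta)^k\ge\frac1{2\delta}.
\]
Put $G=1/e_{N'}\le2\delta$. Start at rest with $y=0$. Until a wall is touched, $y$ stays at $0$ and both components of $z$ have increments $Ge_n\le1$. Choose the initial $z$ so that $wz=(0,-\frac\pi2)$ at step $N'$. Then $\|x_0\|\le C(N'+1/w)$, and $(wx_{N'},s_{N'})$ is the initial state of Lemma \ref{lem:collision}.

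\textit{Step 2: the collision.} Let $M=N'+\lceil4/w\rceil$, so that $M\le N+2/\delta$. Denote by $\tilde x_n=(\tilde z_n,\tilde y_n)$ the trajectory obtained with $\psi=0$. For $N'\le n\le M$, in the variables $(wx,s)$, it follows the symplectic Euler scheme for $\ddot X=-\nabla U(X)$ with step-size $w$, up to errors $O(\delta)$ per step. By Gronwall's inequality it stays within $C(w+\delta/w)$ of the solution in Lemma \ref{lem:collision}.

Identify $\R^2$ with $\mathbb C$, and put $\zeta_j=e^{j/P^2}e^{\mathrm ij\varphi}$. Define a real $2\times2$ matrix $B$ by
\[
B\zeta_0=w\tilde y_M,\qquad B\zeta_{-1}=w\tilde y_{M-1}.
\]
We have $\zeta_0=(1,0)$, and $(\zeta_0-\zeta_{-1})/w$ is close to $(0,1)$. So $B$ is close to $a$ times an orthogonal matrix, and its singular values lie in $[a/2,2]$.

\textit{Step 3: the bumps.} Put
\[
\hat y_j=w^{-1}B\zeta_j\quad(j\ge-1),\qquad\rho_j=\frac{a\,e^{j/P^2}}{10wP}\quad(j\ge0),
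\]
and let $\mathcal B_j$ be the closed disc with centre $\hat y_j$ and radius $\rho_j$. Let $j\ne k$. If $j\not\equiv k\pmod P$, the arguments of $\zeta_j$ and $\zeta_k$ differ by at least $2\pi/P$ modulo $2\pi$, because $J$ and $P$ are coprime. Otherwise their moduli differ by a factor of at least $e^{1/P}$. In both cases
\[
|\zeta_j-\zeta_k|\ge\frac{\max\{|\zeta_j|,|\zeta_k|\}}{2P}.
\]
Hence the discs are disjoint. On $\mathcal B_j$ we have
\begin{equation}\label{annulus}
\tfrac a3e^{j/P^2}\le w\|y\|\le3e^{j/P^2}.
\end{equation}

Let $b_j^0$ be the residual of the spiral in the equation of the damped oscillator:
\begin{equation}\label{residual}
\hat y_{j+1}-\hat y_j=\beta_{M+j}(\hat y_j-\hat y_{j-1})-w^2\hat y_j-b_j^0 .
\end{equation}
We have $w^2=2-2\cos\varphi$ and $|\cosh(P^{-2}+\mathrm i\varphi)-\cos\varphi|\le CwP^{-2}$. Also $\|\hat y_j-\hat y_{j-1}\|\le Ce^{j/P^2}$ and $1-\beta_{M+j}\le\delta\le P^{-2}$. It follows that $\|b_j^0\|\le CP^{-2}e^{j/P^2}$.

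Let $j_1=\lceil P^2\ln(wP^2)\rceil$. Set $b_j=b_j^0$ for $j\le j_1$. For $j>j_1$ set $b_j=b_j^0+b_j^1$, where $b_j^1$ will be chosen in Step 4 subject to $\|b_j^1\|\le w\sup\phi'$. Since $w\le P^{-2}e^{j/P^2}$ for these $j$, in all cases
\[
\|b_j\|\le CP^{-2}e^{j/P^2}.
\]
Fix a smooth cutoff $\chi$, supported in the open unit disc and equal to $1$ on the disc of radius $\frac12$. Define the locally finite sum
\[
\psi(y)=\sum_{j\ge0}\ip{b_j}{y-\hat y_j}\,\chi\Big(\frac{y-\hat y_j}{\rho_j}\Big).
\]
Then $\nabla\psi=b_j$ within distance $\rho_j/2$ of $\hat y_j$, and
\begin{equation}\label{psibounds}
\|\nabla^2\psi\|\le C\sup_j\frac{\|b_j\|}{\rho_j}\le\frac{Cw}P\le\frac{Cw^2}J,\qquad
\|\nabla^3\psi\|\le C\sup_j\frac{\|b_j\|}{\rho_j^2}\le Cw^2 .
\end{equation}
We take $J$ so large that $\|\nabla^2\psi\|\le w^2/2$. Then $F$ is convex.

\textit{Step 4: the trajectory follows the spiral.} By \eqref{annulus}, the region $w\|y\|\le2$ meets no disc with $j>j_1$, and $\|\nabla\psi\|\le CP^{-2}$ there. Apply Gronwall's inequality over the at most $5/w$ steps from $N'$ to $M$. The true trajectory stays in this region. In the variables $(wx,s)$, it differs from the trajectory of Step 2 by at most $C/(wP^2)\le C/(JP)$. So the deviation $u_j=y_{M+j}-\hat y_j$ satisfies
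\[
w\|u_0\|+\|u_0-u_{-1}\|\le\frac C{JP}.
\]
Moreover, at step $M$ both components of $wz$ are at most $-\frac38$, and both increments of $z$ lie in $[-2,-\frac38]$.

We show by induction on $j\ge0$ that $\|u_j\|\le\rho_j/2$, that no wall is touched at step $M+j$ if $j\le j_1$, and that
\begin{equation}\label{free}
u_{j+1}-u_j=\beta_{M+j}(u_j-u_{j-1})-w^2u_j .
\end{equation}
Assume these statements for all smaller indices.

The norm $(\|s\|^2-w^2\ip us+w^2\|u\|^2)^{1/2}$, evaluated at $(u,s)=(u_k,u_k-u_{k-1})$, is conserved by \eqref{free} when $\beta=1$. The damping changes it by a factor of at most $1+2\delta\le e^{1/P^2}$ per step. Hence
\[
w\|u_j\|\le\frac C{JP}e^{j/P^2}\le\frac{w\rho_j}2,
\]
provided that $J$ is large. This fixes $J$. In particular $\nabla\psi(y_{M+j})=b_j$.

Suppose that $j\le j_1$. Since step $M$, the increments of the components of $z$ have changed by at most $4\delta j_1\le\frac18$. So at step $M+j$ we have $wz_i\le-\frac14(1+wj)$. The inequality $e^{j/P^2}\le2(1+wj)$ holds at $j=0$ and at $j=j_1$, and hence in between by convexity. By \eqref{annulus},
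\[
w(z_i-\eta y_i)\le\big(-\tfrac14+6\eta\big)(1+wj)<0 .
\]
No wall is touched, and \eqref{free} follows by subtracting \eqref{residual} from \eqref{hb}.

Suppose that $j>j_1$. No earlier iterate has its $y$-component in a disc $\mathcal B_k$ with $k\ge j$. So $x_{M+j}$ does not depend on $b_j^1,b_{j+1}^1,\dots$. We choose $b_j^1$ to be the force that the walls exert on $y$ at $x_{M+j}$, namely
\[
b_j^1=\eta w\,\big(\phi'(w(z_1-\eta y_1)),\ \phi'(w(z_2-\eta y_2))\big).
\]
This respects the bound imposed in Step 3. The bump cancels the wall force, and \eqref{free} holds again. The induction is complete.

\textit{Step 5: conclusion.} In the coordinates $(z-\eta y,y)$, the function \eqref{Fdef} separates:
\[
F=\sum_{i=1}^2\Big[\phi\big(w(z_i-\eta y_i)\big)-G(z_i-\eta y_i)\Big]+\Big[\frac{w^2}2\|y\|^2-\eta G(y_1+y_2)+\psi(y)\Big].
\]
Since $G/w$ is positive and small, each bracket has a unique minimizer. The last bracket is $(w^2/2)$-strongly convex and is minimized at $y^*=\eta Gw^{-2}(1,1)$, which lies outside all the discs. Thus $\|x^*\|\le C/w\le C/\delta$. By \eqref{annulus},
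\[
F(x_{M+j})-F(x^*)\ge\frac{w^2}4\|y_{M+j}-y^*\|^2\ge\frac{a^2}{64}e^{2j/P^2},
\]
which gives \eqref{growth}. Now that $J$ is fixed we have $w^2\le C\kappa$, and the derivative bounds follow from \eqref{Fdef} and \eqref{psibounds}.
\end{proof}

To return to \eqref{alg}, take $\ell>0$ and put $f(x)=h^{-2}\ell^2F(x/\ell)$. The iterates for $f$ are $\ell$ times those for $F$. Since $\min\{1,u\}\le u^\nu$, for every $0\le\nu\le1$ we have
\begin{equation}\label{rescale}
(f,\ell x_0)\in\mathcal F_\nu\Big(\frac{C_0\kappa}{h^2},\ \frac{C_0\kappa}{h^2\ell^\nu},\ C_0\ell(N+1/\delta)\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(i) The Hessian is $\alpha$-H\"older with constant $L^{1-\alpha/\nu}H^{\alpha/\nu}$. If $rt_0^{1-\alpha}>3$, Theorem \ref{thm:main} applies with $D^2\le(1+Lt_0^2)R^2$.

Otherwise $\alpha<1$. For small $h$, the first grid point $t_k$ with $rt_k^{1-\alpha}\ge4$ satisfies $rt_k^{1-\alpha}\le5$. Each step multiplies $\|x_n-x^*\|+\|v_n\|$ by at most $1+2(1+L)h$ when $h\le1$. So this quantity is bounded up to step $k$, uniformly in $h$ and over the class. Apply Theorem \ref{thm:main} from step $k$ onward.

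(ii) Fix $h$ and $\nu<\alpha'<\alpha$. There is $C'\ge1$ with $1-\beta_N\le C'N^{-\alpha}$ for all $N\ge1$. For large $N$, Theorem \ref{thm:div} applies with $\delta=C'N^{-\alpha}$ and $\kappa=N^{-\alpha'}$. Take $\ell=R/(2C_0N)$. The third parameter in \eqref{rescale} is at most $R$, and the first two tend to zero as $N\to\infty$. Divergence follows from \eqref{growth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\textit{Upper bound.} Let $\eps$ and $K$ be given by Theorem \ref{thm:general} for $p=4$ and $\vartheta=\frac12$. Take $h^2=\eps^2/L$, $\gamma_0=\eps$, and for $n\ge1$,
\[
\gamma_n=\min\{\eps,\Gamma(n)\},\qquad\Gamma(t)=\frac4t+\frac{6Kh^2H}\eps\Big(\frac Rt\Big)^\nu .
\]
Since $0\le(1/\Gamma)'\le1/(t\Gamma)\le\frac14$, Assumption \ref{ass} holds. We may take $D=2R$.

The sequence $n\gamma_n$ is nondecreasing, so $\gamma_n\sigma_n\ge\max\{1,\frac{n-1}2\}\ge n/3$. Hence $\Delta_n\le6R/n$ for $n\ge1$. If $\gamma_n=\eps$, then \eqref{criterion} follows from $0\preceq\nabla^2F\preceq\eps^2I$. Otherwise it follows from $h^2H(6KR/n)^\nu\le\eps\Gamma(n)$. Theorem \ref{thm:general} gives
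\[
f(x_n)-f^*\le\frac{12KR^2\gamma_n}{h^2n}\le\frac{CR^2}n\Big(\frac Ln+\Lambda_n\Big).
\]

\textit{Lower bound.} Fix $h$ and $\beta_0,\dots,\beta_{n-1}$, and extend the momentum sequence by its last value. If $h^2L\ge5$, take $f(x)=\frac L2x^2$ and $x_0=R$. With $x_{-1}=x_0$ we have $|x_{k+1}|\ge3|x_k|-|x_{k-1}|$. So $|x_k|$ is nondecreasing, and the error is at least $LR^2/2$. Assume from now on that $h^2L<5$.

Let $e_{k+1}=\beta_ke_k+1$ with $e_0=0$, and let $S=e_1+\dots+e_n$. Take $f(x)=\frac\lambda2x^2$ and $x_0=R$, with $\lambda=\min\{L,1/(2h^2S)\}$. By induction, $0\le-s_k\le h^2\lambda Re_k$ and $R/2\le x_k\le R$ for $k\le n$. So the worst-case error is at least
\begin{equation}\label{slow}
\frac{R^2}8\min\Big\{L,\frac1{2h^2S}\Big\}.
\end{equation}
Since $S\le n^2$, this gives the first term in \eqref{minimax}.

For the second term, put $\kappa=c_1h^2\Lambda_n$ with $c_1=\min\{c_0/5,C_0^{-2}\}$, and $\delta=c_0\kappa/(2\ln n)$. There are two cases.

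Case 1: $1-\beta_k>\delta$ for all $0\le k\le n-3/\delta$. Then $e_k\le4/\delta$ for all $k\le n$. Hence $S\le4n/\delta$, and \eqref{slow} is at least $c\Lambda_nR^2/(n\ln n)$.

Case 2: $1-\beta_N\le\delta$ for some $0\le N\le n-3/\delta$. Then $1/\kappa\le1/\delta\le n$, so Theorem \ref{thm:div} applies. With $\ell=R/(C_0n)$, the pair \eqref{rescale} belongs to $\mathcal F_\nu(L,H,R)$. By \eqref{growth}, its error at step $n$ is at least
\[
c_0h^{-2}\ell^2e^{c_0\kappa/\delta}=c_0h^{-2}\ell^2n^2\ge cLR^2.
\]
In both cases we obtain the second term in \eqref{minimax}.
\end{proof}

\begin{remark}
The dependence of the step-size on the initial distance cannot be removed, even for $\alpha=\nu=1$. In that case $1-\beta_N\le r/N$. Take $\kappa=\min\{c_0,h^2L/C_0\}$, $\delta=c_0\kappa/\ln(1/\kappa)$ and $N=\lceil r/\delta\rceil$ in \eqref{rescale}. The scheme then diverges on a member of $\mathcal F_1(L,H,R)$ as soon as $h^2HR$ exceeds a constant depending only on $r$ and $h^2L$.
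\end{remark}

\section{Conclusions and Outlook}\label{sec:5}
Linear stability does not decide whether the symplectic Euler scheme keeps the rate of its differential equation. The damping must also dominate the variation of the Hessian across one step. On a convex function, step $n$ of a stable run has length $O(R/n)$, so the requirement is $1-\beta_n\gtrsim h^2H(R/n)^\nu$. Theorem \ref{thm:general} gives sufficiency for slowly decreasing damping. Theorem \ref{thm:div} gives a converse up to a logarithm.

This also bears on the choice of $\alpha$ and $r$, a question raised in \cite{CLS25}. On convex functions with a $\nu$-H\"older Hessian, the largest safe exponent is $\alpha=\nu$, and \eqref{step} gives a sufficient size for $r$.

Three questions remain open here. Our positive results exclude Nesterov's value $r=3$ at $\alpha=1$, where the Lyapunov function has no dissipation left to absorb the trapezoidal error. The two bounds in Theorem \ref{thm:minimax} differ by a factor $\ln n$. The lower bound does not cover restarts or variable step-sizes.

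\end{document}
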